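# A Balanced Structured Shrinkage Estimator for Nonparametric Varying-Coefficient Models with Optimal Estimation Bounds on Every Covariate Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Genomic covariates often come with a graph along which their effects are expected to vary slowly. Daye, Xie and Li (2012) built this information into the sparse structured shrinkage (SSS) estimator for varying-coefficient models, and bounded its error by a multiple of the number $s$ of relevant covariates. We show that, for a modified estimator, $s$ can be replaced by the number of low-frequency modes of the relevant set. For every weighted graph and sub-Gaussian covariates, the integrated squared error is at most of order

$$\min_{1\le k\le s}\left\{\frac{k\sigma^2(L+\log p)}{N}+\frac{R^2}{\nu_{k+1}}\right\}.$$

Here $N$, $p$ and $L$ count the observations, covariates and basis functions, $\sigma^2$ is the noise variance, $R^2$ is the roughness of the coefficients over the graph, and $\nu_k$ are the Dirichlet eigenvalues of the unknown relevant set. The estimator uses polynomially many eigendecompositions and convex programs, and $s$ may exceed $N$. When $L\ge\log p$, the bound matches the minimax rate with known support. For $p\ge s^2$ and any $L$, it is the best possible function of the eigenvalues. A variant covers deterministic designs with one more logarithm.

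**Keywords:** Graph Laplacian; High-dimensional data; Minimax rate; Nonparametric regression; Sparsity; Structured covariates

## 1 Introduction

In many genomic studies, a large number of covariates act through a few mechanisms. Similar DNA words bind the same transcription factor, and neighboring genes in a pathway respond together. The cost of estimating their effects ought then to depend on the number of mechanisms, even when these are not identified in advance.

We study this question in the linear varying-coefficient (LVC) model

$$y_i(t_l)=\sum_{g=1}^p x_{ig}(t_l)\beta_g^0(t_l)+\varepsilon_{il},\qquad i=1,\dots,n,\quad l=1,\dots,K,\tag{1}$$

where the covariates are the vertices of a graph with symmetric weights $w_{gg'}\ge0$. Daye, Xie and Li (2012), henceforth DXL, proposed the SSS estimator, which combines a group lasso penalty with a Laplacian penalty. Their high-dimensional result, Theorem 3.3 of that paper, bounds the prediction error by $8\lambda_{1n}^2s/\varphi$. Here $s$ is the number of relevant covariates, $\lambda_{1n}^2$ is proportional to $\log(pL)/(nK)$, and $\varphi$ is a restricted eigenvalue. The graph affects this bound only through $\varphi$.

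Related results fall into three groups.

- **Bounds that count relevant coefficients.** These cover quadratic fusion penalties (Hebiri and van de Geer, 2011), the group lasso (Lounici et al., 2011), sparse varying-coefficient models (Klopp and Pensky, 2015) and heat-flow penalties (Ghosh and Mukherjee, 2022).
- **Bounds for total variation penalties.** Li et al. (2020) and Tran et al. (2022) obtain gains that depend on compatibility and inverse scaling factors, which they evaluate for particular graphs.
- **Minimax rates for graph smoothness without sparsity.** See Sadhanala et al. (2016) and Kirichenko and van Zanten (2018).

If the relevant set were known, one would project on the first few eigenvectors of the Laplacian restricted to it. In this paper, we match that oracle on every weighted graph, at a cost of $\log p$ extra parameters per eigenvector. To our knowledge, no such bound was available, even for computationally unrestricted estimators. The difficulty is that each of the exponentially many candidate sets has its own eigenvectors. We construct vertex weights from the graph alone that serve all these sets.

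Section 2 defines the estimator and Section 3 states the bounds. Section 4 discusses their scope. The Appendix contains the proofs.

## 2 A Balanced Structured Shrinkage Estimator for the LVC Model

### 2.1 Basis function expansion and the estimator

We keep the fixed-knots framework of DXL, with a common spline space of dimension $L$. Let $B(t)\in\mathbb R^L$ be an $L^2$-orthonormal basis. Write $\beta_g^0(t)=B(t)^T\gamma_g^0$, and collect the $\gamma_g^0$ as the rows of $\gamma^0\in\mathbb R^{p\times L}$. With $N=nK$, model (1) becomes

$$y=U\gamma^0+\varepsilon,\qquad (U\gamma)_{il}=x_i(t_l)^T\gamma B(t_l).$$

The errors are independent $N(0,\sigma^2)$ variables, independent of the covariates, and $p\ge2$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_N=N^{-1/2}\|\cdot\|$, and $\|v\|_M^2=\operatorname{tr}(v^TMv)$ for a matrix $M\succeq0$. For positive weights $a_g$, put $|v|_a=\sum_g a_g\|v_g\|$, where $v_g$ is the $g$th row of $v$. With unit weights we write $|v|_1$. The graph Laplacian $\Omega$ satisfies

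$$\|\gamma\|_\Omega^2=\sum_{g<g'}w_{gg'}\int(\beta_g-\beta_{g'})^2 .$$

For a bandwidth $h\ge0$, let $H=e^{-h\Omega}$ and $J=I-H$. Given a $p\times p$ matrix $V_0$ and weights $a_g$, set $V=HV_0$ and define

$$\hat b\in\arg\min_b\left\{\tfrac12\|y-UVb\|_N^2+\lambda|b|_a+\tfrac12\|b\|_J^2\right\},\qquad \hat\gamma=V\hat b.\tag{2}$$

This is a weighted SSS criterion, with smoothed covariates $V^Tx_i(t)$ and edge weights $H_{gg'}$. Smoothing or averaging covariates before fitting is an established idea (Rapaport et al., 2007; Bühlmann et al., 2013). Our contribution lies in the choice of $V_0$ and $a$.

### 2.2 Computational algorithm

Fix $c_0=10^{-4}$ and a threshold $\theta$ in the grid

$$\mathcal T=\{1-c_0-jc_0/(2p):\ j=1,\dots,2p\}.$$

For $\mu\in(0,\infty)^p$, put $D=\operatorname{diag}(\mu)$ and $A=D^{-1/2}(H-\theta I)D^{-1/2}$. Let $\Pi$ be the orthogonal projection on the eigenvectors of $A$ with positive eigenvalues, and let $\ell_g=\Pi_{gg}/\mu_g$.

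Start at $\mu=(1,\dots,1)$. Repeat the following steps, one vertex at a time, until neither applies.

1. If $\ell_g>e^{c_0}$, multiply $\mu_g$ by $e^{c_0/4}$.
2. If $\ell_g<e^{-c_0}$ and $\mu_g>1/p$, multiply $\mu_g$ by $e^{-c_0/4}$.

Lemma A.2 shows that this stops after $O(p^2)$ steps. The *balanced estimator* is (2) with

$$M=D^{1/2}\Pi AD^{1/2},\qquad V_0=(M+J)^{-1}M,\qquad a_g=(2\mu_g/c_0)^{1/2}.\tag{3}$$

At $h=0$ it is the group lasso. Equating weights with leverages is the principle behind D-optimal designs (Kiefer and Wolfowitz, 1960) and Lewis weights (Cohen and Peng, 2015). Here the subspace changes with the weights.

To choose the tuning parameters, let $\mathcal H$ consist of $0$ and all numbers $2^j/w_{gg'}$ with $w_{gg'}>0$, $j\in\mathbb Z$ and $1/(4p)\le2^j\le2p^2$. Compute the balanced estimator on half of the subjects for each $(h,\theta)\in\mathcal H\times\mathcal T$. The *validated estimator* $\tilde\gamma$ is the fit with the smallest residual sum of squares on the other half.

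## 3 Theoretical Properties

Let $S$ be any set of $s\ge1$ vertices containing $\{g:\gamma_g^0\ne0\}$. Its Dirichlet eigenvalues $\nu_1\le\dots\le\nu_s$ are the eigenvalues of the principal submatrix $\Omega_{SS}$. Put $\nu_{s+1}=\infty$ and

$$\psi(S,R,\omega)=\min_{1\le k\le s,\ \nu_{k+1}>0}\left\{k\omega^2+\frac{R^2}{\nu_{k+1}}\right\}.$$

Throughout, $0<\delta<1/4$,

$$\omega^2=\frac{\sigma^2\{L+\log(p/\delta)\}}{N},\qquad \lambda=7\kappa\omega,$$

and $\kappa\ge1$ is the constant in the design condition. Positive constants $C$ and $c$ depend at most on $\kappa$. In particular, they do not depend on the graph.

### 3.1 Estimation bounds for random covariates

**Condition R.** The subjects are independent, and $x_i(t_l)=\Sigma_l^{1/2}\zeta_{il}$, where $\zeta_{il}$ is isotropic with sub-Gaussian norm at most $\kappa$. The eigenvalues of each $\Sigma_l$ and of $K^{-1}\sum_lB(t_l)B(t_l)^T$ lie in $[1/\kappa,\kappa]$.

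Dependence over time within a subject is unrestricted, so time-invariant covariates are allowed.

**Theorem 3.1.** *Assume Condition R. For $h\ge0$, let*

$$k_h=\max\{1,\#\{j\le s:h\nu_j<1\}\},\qquad d=k_h+h\|\gamma^0\|_\Omega^2/\omega^2 .$$

*There is a $\theta\in\mathcal T$, depending only on the graph, $S$ and $h$, with the following property. If $n\ge Cd\log(pK/\delta)$, then with probability at least $1-2\delta$ the balanced estimator satisfies*

$$\|U(\hat\gamma-\gamma^0)\|_N^2+h\|\hat\gamma-\gamma^0\|_\Omega^2+\|\hat\gamma-\gamma^0\|^2\le C\omega^2d.\tag{4}$$

**Theorem 3.2.** *Assume Condition R, and let $\psi=\psi(S,\|\gamma^0\|_\Omega,\omega)$. If $n\ge C(\psi/\omega^2)\log(pK/\delta)$, then with probability at least $1-4\delta$ the validated estimator satisfies*

$$\sum_{g=1}^p\int(\tilde\beta_g-\beta_g^0)^2=\|\tilde\gamma-\gamma^0\|^2\le C\psi .$$

The validated estimator uses no knowledge of $S$, $s$ or $\|\gamma^0\|_\Omega$. Taking $k=s$ gives $\psi\le s\omega^2$, the usual group-sparse rate. Keeping the $s$ largest rows of $\tilde\gamma$ at most doubles its Frobenius error. This gives a $|\cdot|_1$ error of order $\sqrt{s\psi}$, in place of the usual $s\omega$.

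The gain can be as large as a factor of $s$. Suppose that $S$ consists of $k$ modules whose induced subgraphs have spectral gap at least $1$. Then $\nu_{k+1}\ge1$, so

$$\psi\le k\omega^2+\|\gamma^0\|_\Omega^2,$$

however large the modules are and whatever the rest of the graph looks like. The required number of subjects falls in the same proportion as the error.

### 3.2 Lower bounds

Let $\Gamma(S,R)$ be the set of $\gamma$ supported on $S$ with $\|\gamma\|_\Omega\le R$.

**Theorem 3.3.** *Assume Condition R. Put $\omega_0^2=\sigma^2L/N$ and $\omega_1^2=\sigma^2(L+\log p)/N$.*

*(i) For every graph, every $S$, every $R^2\ge\nu_1\omega_0^2$ and every estimator $\bar\gamma$, which may depend on $S$ and $R$,*

$$\sup_{\gamma^0\in\Gamma(S,R)}P\{\|\bar\gamma-\gamma^0\|^2\ge c\,\psi(S,R,\omega_0)\}\ge1/4 .$$

*(ii) Let $0\le\nu_1\le\dots\le\nu_s$ be arbitrary, $p\ge\max(s^2,2^{16})$ and $R^2\ge\nu_1\omega_1^2$. There is a graph on $p$ vertices for which the same inequality holds with $\omega_1$ in place of $\omega_0$, when $S$ is unknown and the supremum also runs over all $S$ with these eigenvalues.*

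Part (i) is the classical bound for ellipsoids (Donoho et al., 1990). Together with Theorem 3.2 for fixed $\delta$, it shows that when $L\ge\log p$, not knowing the support costs only a constant factor, on every graph and for every support. Part (ii) shows that the term $k\log p$ cannot be removed in general.

### 3.3 Estimation bounds for deterministic covariates

A restricted eigenvalue condition says nothing about dense vectors, and the columns of (3) may be dense. For deterministic designs we therefore use a different smoother, suggested by the truncated random walks of Spielman and Teng (2013).

Choose $m_g$ so that $\bar H_{g'g}=\min(H_{g'g},m_g)$ has column sums $3/4$. The *clipped estimator* with parameter $d$ is (2) with

$$V_0=(I-H+\bar H)^{-1}\bar H,\qquad a_g=\|Ve_g\|+\sqrt{d/s},$$

where $e_g$ is the $g$th coordinate vector.

**Condition B′.** We have $\|Uv\|_N\le\kappa\|v\|$ whenever $v$ has at most $s$ nonzero rows. Moreover,

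$$\|Uv\|_N^2+h\|v\|_\Omega^2\ge\kappa^{-2}\|v\|^2\quad\text{whenever } |v|_1\le30\sqrt s\,\|v\|.$$

Like Condition B of DXL, this concerns the Gram matrix augmented by the Laplacian. It is stronger in using the full Euclidean norm, a cone that is uniform over supports, and an upper sparse eigenvalue.

**Theorem 3.4.** *Assume Condition B′, and let*

$$d\ge\max\{1,\ \operatorname{tr}e^{-2h\Omega_{SS}},\ h\|\gamma^0\|_\Omega^2/\omega^2\}.$$

*Then the clipped estimator satisfies (4) with probability at least $1-\delta$. In particular, if $1\le k\le s$, $\nu_{k+1}>0$ and $h=\log(es/k)/(2\nu_{k+1})$, one may take*

$$\omega^2d=2k\omega^2+\log(es/k)\,\|\gamma^0\|_\Omega^2/\nu_{k+1}.$$

## 4 Discussions and Extensions

We have shown that the Dirichlet spectrum of the relevant set governs the estimation error in the LVC model, with no assumption on degrees, connectivity or geometry. The bounds concern the modified criterion (2). We make no such claim for the original SSS estimator, and we do not address model selection consistency.

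The tuning uses $\sigma$ and $\kappa$. The constants, including $c_0$, were chosen for the proofs, and we have not studied numerical performance. We do not know whether a convex method can avoid the factor $\log(es/k)$ under Condition B′ alone.

## Appendix: Proofs

### A.1 The heat kernel and the balancing algorithm

The matrix $H$ is symmetric and doubly stochastic. By the spectral theorem,

$$0\preceq J\preceq I,\qquad hH\Omega H\preceq J\preceq h\Omega .\tag{5}$$

Let $H^S$ be $e^{-h\Omega_{SS}}$, padded with zeros to size $p\times p$. For $g\in S$, put $q_g=1-\sum_{g'}H^S_{g'g}$. The following facts about the killed random walk are standard.

**Lemma A.1.** *Entrywise, $0\le H^S\le H$. If $v$ is supported on $S$, then $\sum_{g\in S}q_g\|v_g\|^2\le h\|v\|_\Omega^2$.*

*Proof.* For large $x$, the matrix $xI-\Omega$ has nonnegative entries. Expanding $e^{h(xI-\Omega)}$ and its counterpart on $S$ in power series gives the first claim. For the second,

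$$h\|v\|_\Omega^2\ge\operatorname{tr}\{v^T(I-H^S)v\}=\sum_{g\in S}q_g\|v_g\|^2+\tfrac12\sum_{g,g'}H^S_{gg'}\|v_g-v_{g'}\|^2.\qquad\square$$

**Lemma A.2.** *The algorithm of Section 2.2 stops within $32p^2/c_0^2$ steps. The output (3) satisfies $\|Ve_g\|\le a_g$ and $\|v-V_0v\|\le c_0^{-1/2}\|v\|_J$ for all $v$.*

*Proof.* Let $A$ have orthonormal eigenvectors $o_j$ and eigenvalues $\xi_j$, with $\xi_j>0$ exactly for $j\le m$. By Sylvester's law of inertia, $m$ does not depend on $\mu$. The positive eigenvalues are thus locally separated from the rest. Hence $\Pi$ and

$$\Psi(\mu)=\sum_{j\le m}\log\xi_j+\sum_g\mu_g$$

are smooth in $\mu$.

Let a dot denote differentiation in $\log\mu_g$. Then $o_i^T\dot Ao_j=-\frac12(\xi_i+\xi_j)o_i(g)o_j(g)$. First-order perturbation theory gives

$$\dot\Psi=\mu_g-\Pi_{gg}=\mu_g(1-\ell_g),\qquad \dot\Pi_{gg}=-\sum_{i\le m<j}\frac{\xi_i+\xi_j}{\xi_i-\xi_j}\,o_i(g)^2o_j(g)^2 .$$

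Since $\xi_i>0\ge\xi_j$ in this sum, $|\dot\Pi_{gg}|\le\Pi_{gg}$. So $\ell_g$ changes by a factor of at most $e^{c_0/2}$ during a step at $g$.

An increase occurs only when $\mu_g<e^{-c_0}$, and a decrease only when $\mu_g>1/p$. All weights therefore stay in $[1/(2p),1]$, and each step lowers $\Psi$ by at least $c_0^2/(32p)$. The first sum in $\Psi$ is nonincreasing in each $\mu_g$, so $\Psi(\mu)\ge\Psi(1,\dots,1)-p$. This bounds the number of steps.

At termination, let $O=(o_1,\dots,o_m)$, $\Xi=\operatorname{diag}(\xi_1,\dots,\xi_m)$ and $Z=D^{-1/2}O$. The rows of $Z$ satisfy $\|z_g\|^2=\ell_g\le e^{c_0}$. The eigenvalue equation reads

$$(HZ)_g=\theta z_g+u_g,\qquad u_g=\mu_g\Xi z_g.\tag{6}$$

Since $H$ is stochastic, $\|(HZ)_g\|^2\le e^{c_0}$. Also $\langle z_g,u_g\rangle\ge0$ and $2\theta\ge1$. Expanding the square in (6) gives

$$\|u_g\|^2+\langle z_g,u_g\rangle\le e^{c_0}-\theta^2\ell_g\le\begin{cases}7c_0,&\mu_g>1/p,\\ 2,&\mu_g\le 1/p.\end{cases}\tag{7}$$

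Thus $M_{gg}=\mu_g\langle z_g,u_g\rangle\le2\mu_g$.

Finally, $M\succeq0$ and $M\succeq H-\theta I$, so $M+J\succeq c_0I$. For $X=M$ and for $X=J$,

$$X(M+J)^{-2}X\preceq c_0^{-1}X(M+J)^{-1}X\preceq c_0^{-1}X .$$

Both remaining claims follow, because $I-V_0=(M+J)^{-1}J$ and $H$ is a contraction. $\square$

### A.2 Balanced weights count Dirichlet eigenvalues

The next lemma is the main step. It localizes a spectral embedding, as in proofs of higher-order Cheeger inequalities (Lee et al., 2014). Step 3 uses a variant of the classical Schatten-norm estimate for triangular truncation (Gohberg and Krein, 1970).

**Lemma A.3.** *For each $S$ and $h$, there is a $\theta\in\mathcal T$ whose balanced weights satisfy*

$$\sum_g\min(f_g^2,\mu_g)\le C\,(k_h+h\|f\|_\Omega^2)$$

*for every nonnegative $f\in\mathbb R^p$ supported on $S$. The constant $C$ is absolute.*

*Proof.* Write $k=k_h$, $\mathcal E=h\|f\|_\Omega^2$ and

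$$\Theta=\sum_{g:\mu_g>1/p}\min(f_g^2,\mu_g).$$

The other vertices contribute at most $1\le k$, so it suffices to bound $\Theta$.

*Step 1: choice of $\theta$.* At most $k$ eigenvalues $\tau_i$ of $H^S$ exceed $1/2$. Only these can contribute to

$$\Lambda_\theta=\sum_i\log_+\frac1{3|\tau_i-\theta|}.$$

Discard the points of $\mathcal T$ at distance less than $c_0/(4p)$ from one of them. Each eigenvalue removes at most one point, so at least $p$ points remain.

The $j$th remaining point on either side of such a $\tau_i$ is at distance at least $jc_0/(4p)$. The sum of $\Lambda_\theta$ over the remaining points is therefore at most

$$2k\sum_{j=1}^{2p}\log\frac{4p}{jc_0}\le4pk\log(2e/c_0).$$

Fix a remaining $\theta$ with $\Lambda_\theta\le4k\log(2e/c_0)$. This choice does not depend on $f$.

The matrix $G=(H^S-\theta I)^{-1}$ exists. Splitting the spectrum of $H^S$ at $1/2$ gives $G=G_1+G_2$, with $\operatorname{rank}G_1\le k$ and $\|G_2\|_{\rm op}\le3$.

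*Step 2: localization to $S$.* With the notation of (6), define

$$\phi_{gj}=\min(f_g,\xi_j^{-1/2}),\qquad F_{gj}=\phi_{gj}z_{gj},\qquad W_{gj}=\phi_{gj}u_{gj}.$$

We have $\|W_g\|^2\le\min\{f_g^2\|u_g\|^2,\ \mu_g\langle z_g,u_g\rangle\}$. By (7), $\|W\|^2\le7c_0\Theta+2$.

By (6),

$$(HF-\theta F-W)_{gj}=\sum_{g'}H_{gg'}(\phi_{g'j}-\phi_{gj})z_{g'j}.$$

Here $|\phi_{g'j}-\phi_{gj}|\le|f_{g'}-f_g|$ and $\|z_{g'}\|^2\le2$. Jensen's inequality gives

$$\|HF-\theta F-W\|^2\le2\sum_{g,g'}H_{gg'}(f_g-f_{g'})^2=4\|f\|_J^2\le4\mathcal E .$$

The matrix $H-H^S$ is nonnegative. Its row sums are at most $1$, and its column sums on $S$ are $q_g$. Since $F$ vanishes off $S$, the Cauchy–Schwarz inequality and Lemma A.1 give

$$\|(H-H^S)F\|^2\le\sum_{g\in S}q_g\|F_g\|^2\le2\mathcal E.$$

Thus $W'=(H^S-\theta I)F$ satisfies $\|W'-W\|\le4\sqrt{\mathcal E}$. We conclude that

$$F=GW',\qquad \max(\|W\|^2,\|W'\|^2)\le w^2:=14c_0\Theta+4+32\mathcal E.\tag{8}$$

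*Step 3: a determinant bounded from below.* Define

$$P_{gj}=\sqrt{\mu_g\xi_j}\,F_{gj}=\min(f_g\sqrt{\xi_j},1)\,O_{gj}.$$

Then $P=\int_0^1P_t\,dt$, where $(P_t)_{gj}=1\{f_g\sqrt{\xi_j}>t\}O_{gj}$ and $\|P_t\|\le\|P\|/t$.

If $f_g\le f_{g'}$, the indicator in row $g$ is dominated by that in row $g'$. Hence $(P_tP_t^T)_{gg'}=(P_tO^T)_{gg'}$ for such pairs. By symmetry,

$$\|P_tP_t^T\|^2\le2\|P_tO^T\|^2\le2\|P\|^2/t^2 .$$

The Schatten 4-norm of $P_t$ is thus at most $2^{1/4}\|P\|^{1/2}t^{-1/2}$. Integrating in $t$ gives $\|P^TP\|^2\le32\|P\|^2$.

Let $x_j\ge0$ be the eigenvalues of $P^TP$. By the Cauchy–Schwarz inequality,

$$\log\det(I+P^TP)\ge\sum_j\frac{x_j}{1+x_j}\ge\frac{(\sum_jx_j)^2}{\sum_j(x_j+x_j^2)}\ge\frac{\|P\|^2}{33}.\tag{9}$$

The conclusion is trivial if $P=0$.

*Step 4: the same determinant bounded from above.* Since $W=DF\Xi$ and $P=D^{1/2}F\Xi^{1/2}$, we have $W^TF=\Xi^{1/2}P^TP\,\Xi^{-1/2}$. By (8),

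$$\det(I+P^TP)=\det(I+W^TGW')=\det(I_p+GW'W^T).$$

Let $\Delta$ be obtained by applying $x\mapsto\max(1,|x|/3)$ to the eigenvalues of $G$. Then $\log\det\Delta=\Lambda_\theta$, $\|\Delta^{-1}\|_{\rm op}\le1$ and $\|\Delta^{-1}G\|_{\rm op}\le3$. So the nuclear norm of $\Delta^{-1}(I_p+GW'W^T)$ is at most $p+3w^2$.

Applying $x\le e^{x-1}$ to the $p$ singular values of this matrix bounds its determinant by $e^{3w^2}$. With (9),

$$\|P\|^2\le33(\Lambda_\theta+3w^2).\tag{10}$$

*Step 5: a rank argument.* Let $Y_{gj}=\min(f_g,\sqrt{\mu_g})z_{gj}$. This is $O$ multiplied on the left by a diagonal contraction, so $\|Y\|_{\rm op}\le1$. The stopping rule gives $\|Y\|^2\ge\Theta/2$.

Let $D'$ be diagonal with entries $\min(1,\sqrt{\mu_g}/f_g)$, read as $1$ when $f_g=0$. Then

$$(Y-D'F)_{gj}=D'_{gg}(f_g-\phi_{gj})z_{gj}.$$

This entry vanishes when $f_g\sqrt{\xi_j}\le1$. Otherwise its absolute value is at most $|O_{gj}|=|P_{gj}|$. By (8), $Y$ lies within Frobenius distance $\|P\|+3w$ of $D'G_1W'$, which has rank at most $k$.

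The Eckart–Young theorem and (10) now give

$$\Theta/2\le\|Y\|^2\le k+(\|P\|+3w)^2\le k+66\Lambda_\theta+216w^2 .$$

The coefficient of $\Theta$ on the right is $216\cdot14c_0=0.3024<1/2$. Rearranging and using Step 1 gives $\Theta\le C(k+\mathcal E)$. $\square$

### A.3 A general error bound

We next adapt the usual basic-inequality argument (Bickel et al., 2009; Hebiri and van de Geer, 2011). For a vertex set $T$, let $b$ agree with $\gamma^0$ on $T$ and vanish elsewhere. Put $r=\lambda\sqrt d$. Suppose that, for an absolute constant $C_1\ge1$,

$$\|v-V_0v\|\le C_1\|v\|_J\ \text{ for all }v,\qquad \sum_{g\in T}a_g^2\le C_1^2d,\qquad \|\gamma^0-b\|\le C_1r,\qquad h\|\gamma^0\|_\Omega^2\le r^2.\tag{11}$$

From (5) and the identity $I-V=J+H(I-V_0)$, we obtain

$$\|v-Vv\|\le C\|v\|_J,\qquad \sqrt h\,\|Vv\|_\Omega\le\|V_0v\|_J\le C\|v\|_J,\qquad \|b\|_J+\|\gamma^0-Vb\|\le Cr.\tag{12}$$

**Lemma A.4.** *Fix $U$. Assume (11) and the following.*

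*(a) $\|U(Ve_gx^T)\|_N\le2\kappa a_g\|x\|$ for all $g$ and all $x\in\mathbb R^L$.*

*(b) $\|U(\gamma^0-Vb)\|_N\le Cr$.*

*(c) If $|\eta|_a\le5C_1\sqrt d\,\|\eta\|$ and $\|V\eta\|\ge\|\eta\|/2$, then $\|UV\eta\|_N^2+h\|V\eta\|_\Omega^2\ge\|\eta\|^2/(4\kappa)^2$.*

*Then (4) holds with probability at least $1-\delta$.*

*Proof.* For each $g$, project $\varepsilon$ on $\{U(Ve_gx^T):x\in\mathbb R^L\}$. By Gaussian concentration, with probability at least $1-\delta$, all these projections have norm at most $\sigma\{\sqrt L+\sqrt{2\log(p/\delta)}\}\le\sqrt{3N}\,\omega$. By (a), on this event,

$$N^{-1}|\langle\varepsilon,UV\eta\rangle|\le\tfrac\lambda2|\eta|_a\quad\text{for all }\eta .$$

Put $\eta=\hat b-b$ and

$$\rho^2=\|UV\eta\|_N^2+\|\eta\|_J^2,\qquad \rho_0^2=\|U(\gamma^0-Vb)\|_N^2+\|b\|_J^2\le Cr^2.$$

First-order optimality in (2) and the Cauchy–Schwarz inequality give

$$\rho^2\le\rho_0\rho+\tfrac\lambda2|\eta|_a+\lambda(|b|_a-|\hat b|_a).$$

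Since $|b|_a-|\hat b|_a\le2\sum_{g\in T}a_g\|\eta_g\|-|\eta|_a$, it follows that

$$\rho^2+\tfrac\lambda2|\eta|_a\le\rho_0\rho+2C_1r\|\eta\|.\tag{13}$$

We claim that $\|\eta\|\le C(r+\rho)$. There are three cases.

- If $2C_1r\|\eta\|\le\rho_0^2$, the claim is immediate.
- If $\|V\eta\|<\|\eta\|/2$, it follows from the first inequality in (12).
- Otherwise, (13) and $\rho_0\rho-\rho^2\le\rho_0^2/4$ give $|\eta|_a\le5C_1\sqrt d\,\|\eta\|$. The claim then follows from (c) and (12).

Substituting the claim in (13) gives $\rho+\|\eta\|\le Cr$. Now use $\hat\gamma-\gamma^0=V\eta+Vb-\gamma^0$ together with (b), (11) and (12). Each term in (4) is at most $Cr^2$. $\square$

### A.4 Proof of Theorem 3.1

Take $\theta$ from Lemma A.3. Put $f_g=\|\gamma_g^0\|/\lambda$ and $T=\{g:f_g^2>\mu_g\}$. Since $\lambda\|f\|_\Omega\le\|\gamma^0\|_\Omega$,

$$\lambda^2\sum_{g\in T}\mu_g+\|\gamma^0-b\|^2=\lambda^2\sum_g\min(f_g^2,\mu_g)\le Cr^2,$$

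with $C$ absolute. With Lemma A.2, this proves (11).

We use the matrix deviation inequality of Liaw et al. (2017). Let $X$ have $n$ independent isotropic rows with sub-Gaussian norm at most $\kappa$. Let $\mathcal V$ be bounded and symmetric, and let $\zeta$ be standard Gaussian. Then, with probability at least $1-2e^{-x^2}$,

$$\sup_{v\in\mathcal V}\big|\|Xv\|-\sqrt n\|v\|\big|\le C\Big\{E\sup_{v\in\mathcal V}\langle\zeta,v\rangle+x\sup_{v\in\mathcal V}\|v\|\Big\}.$$

Let $X_l$ be the covariate matrix at time $t_l$. Given fixed nonzero vectors $v_1,\dots,v_q$, apply the inequality to $X_l\Sigma_l^{-1/2}$ and $\Sigma_l^{1/2}\operatorname{conv}\{\pm v_j/\|v_j\|\}$. With probability at least $1-\delta/K$, every $v=\sum_j\alpha_jv_j$ satisfies

$$\big|n^{-1/2}\|X_lv\|-\|\Sigma_l^{1/2}v\|\big|\le C\sqrt{\frac{\log(2qK/\delta)}n}\sum_j|\alpha_j|\|v_j\|.\tag{14}$$

For each $l$, use (14) with the columns of $V$ and the vector $v^0B(t_l)$, where $v^0=\gamma^0-Vb$. These vectors are nonrandom, and zero vectors can be omitted. The norm defined by $\|v\|_*^2=K^{-1}\sum_l\|\Sigma_l^{1/2}vB(t_l)\|^2$ lies between $\|v\|/\kappa$ and $\kappa\|v\|$.

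Take root mean squares over $l$ and use Minkowski's inequality. With probability at least $1-\delta$,

$$\big|\|UV\eta\|_N-\|V\eta\|_*\big|\le\alpha_n|\eta|_a\ \text{ for all }\eta,\qquad \big|\|Uv^0\|_N-\|v^0\|_*\big|\le\alpha_n\|v^0\|,$$

where $\alpha_n=C\sqrt{\log(pK/\delta)/n}$. The assumption on $n$ ensures $5C_1\sqrt d\,\alpha_n\le1/(4\kappa)$. The first inequality then gives (a) and (c). The second, with (12), gives (b). Apply Lemma A.4 conditionally on $U$. $\square$

### A.5 Proof of Theorem 3.2

We first show that $\mathcal H$ meets $[1/\nu,2/\nu]$ for each positive eigenvalue $\nu$ of $\Omega_{SS}$. Delete all edges of weight at most $\nu/(4p)$. Their Laplacian has norm at most $\nu/2$. By Weyl's inequality, the remaining Laplacian restricted to $S$ has an eigenvalue $\nu'\in[\nu/2,\nu]$.

Let $v$ be a corresponding unit eigenvector, extended by zero, with its sign chosen so that some $v_g\ge p^{-1/2}$. In the remaining graph, the component of $g$ contains a vertex where $v\le0$. Otherwise its indicator would be a null vector supported on $S$ and not orthogonal to $v$.

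Let $w$ be the smallest remaining weight. The Cauchy–Schwarz inequality along a path from $g$ to that vertex gives $\nu'\ge w/p^2$. Hence $1/(4p)<w/\nu\le p^2$, which proves the assertion about $\mathcal H$.

Let $k$ attain the minimum in $\psi$. Choose $h\in\mathcal H\cap[1/\nu_{k+1},2/\nu_{k+1}]$, or $h=0$ if $k=s$. Then $k_h\le k$. By Theorem 3.1, applied to the first half of the sample, one nonrandom candidate index $j_0$ has squared error at most $C\psi$, with probability at least $1-2\delta$.

Condition on the first half. Let $v^{(1)},\dots,v^{(q)}$ be the errors of the candidates, and note that $\log q\le C\log p$. Let $E_j$ be the empirical prediction norm of $v^{(j)}$ on the second half. Applying (14) to the vectors $v^{(j)}B(t_l)$ gives $c\|v^{(j)}\|\le E_j\le C\|v^{(j)}\|$ for all $j$, with probability at least $1-\delta$.

Compare the residual sums of squares of $j_0$ and the selected index $\hat\jmath$. A Gaussian union bound gives, with probability at least $1-\delta$,

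$$E_{\hat\jmath}^2-E_{j_0}^2\le C\sigma\sqrt{\log(q/\delta)/N}\,(E_{\hat\jmath}+E_{j_0}).$$

Thus $E_{\hat\jmath}\le E_{j_0}+C\omega$. Since $\psi\ge\omega^2$, the theorem follows. $\square$

### A.6 Proof of Theorem 3.3

The Kullback–Leibler divergence of the law under $\gamma$ from the law under $0$ is at most $N\kappa^2\|\gamma\|^2/(2\sigma^2)$. We use Fano's inequality in the following form. Suppose $q\ge4$ parameters are $2x$-separated and each has divergence at most $\frac14\log q$. Then, under one of them, any given estimator has error at least $x$ with probability at least $1/4$.

For $j=0$ in (i) and $j=1$ in (ii), let $k\le s$ be the largest integer with $k\nu_k\omega_j^2\le R^2$. By assumption $k\ge1$. By maximality, $\psi(S,R,\omega_j)\le3k\omega_j^2$.

(i) Consider matrices whose columns lie in the span of the first $k$ eigenvectors of $\Omega_{SS}$. In this $kL$-dimensional space, the ball of radius $x_0=\omega_0\sqrt k/(2\kappa)$ lies in $\Gamma(S,R)$. By a volume comparison, it contains at least $4^{kL}$ points that are $x_0/4$-separated. Their divergences are at most $kL/8$, so Fano's inequality applies.

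(ii) Take a star with $s$ classes of $\lfloor(p-1)/s\rfloor\ge\sqrt p/4$ leaves each. Join the leaves of class $i$ to the hub with weight $\nu_i$, and leave any other vertices isolated. Every set with one leaf from each class has the prescribed eigenvalues.

The Gilbert–Varshamov bound provides at least $e^{L/8}$ unit vectors in $\mathbb R^L$ at mutual distance at least $1$. In each of the first $k$ classes, choose one leaf and one of these vectors. Give that leaf the chosen vector times $\omega_1/(6\kappa)$, and set all other rows to zero. The resulting parameter has $\|\gamma\|_\Omega\le R$.

Each class offers $m\ge e^{L/8}\sqrt p/4$ choices. A Hamming ball of radius $k/2$ contains at most $2^km^{k/2}$ sequences of choices. Greedy selection therefore gives $q\ge(m/4)^{k/2}$ parameters that pairwise differ in more than $k/2$ classes.

Then $q\ge4$ and $\log q\ge k(L+\log p)/16$. The divergences are at most $k(L+\log p)/72$, and the distances are at least $c\,\omega_1\sqrt k$. Fano's inequality again applies. $\square$

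### A.7 Proof of Theorem 3.4

The nonnegative matrix $Q=H-\bar H$ has column sums $1/4$ and row sums at most $1$. Schur's test gives $\|Q\|_{\rm op}\le1/2$. Since $I-V_0=(I-Q)^{-1}J$,

$$\|v-V_0v\|\le2\|v\|_J,\qquad |v-Vv|_1\le\tfrac73|Jv|_1.$$

The Neumann series shows that $V$ is nonnegative with unit column sums. Hence $|Vv|_1\le|v|_1$.

Take $T=\{g\in S:q_g\le1/4\}$. By Lemma A.1, $\|\gamma^0-b\|\le2r$. For $g\in T$, put $v=H^Se_g$ and $\bar v=\bar He_g$. Wherever $\bar v_{g'}<m_g$, we have $\bar v_{g'}=H_{g'g}\ge v_{g'}$. Therefore

$$\|v\|^2-\|\bar v\|^2\ge2\langle\bar v,v-\bar v\rangle\ge2m_g\sum_{g'}(v_{g'}-\bar v_{g'})\ge0.$$

It follows that $\sum_{g\in T}\|Ve_g\|^2\le4\sum_{g\in S}\|H^Se_g\|^2=4\operatorname{tr}e^{-2h\Omega_{SS}}\le4d$. So (11) holds with $C_1=3$.

It remains to check the conditions of Lemma A.4. Sorting the rows of any $v$ by norm and splitting them into blocks of size $s$ gives

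$$\|Uv\|_N\le\kappa(\|v\|+|v|_1/\sqrt s).\tag{15}$$

Since $d\ge1$, this proves (a).

For $g\in S$, we have $\sum_{g'\notin S}H_{g'g}\le q_g\le1$. By (5) and Lemma A.1,

$$|J\gamma^0|_1\le\sqrt s\,\|J\gamma^0\|+\sum_{g\in S}q_g\|\gamma_g^0\|\le2\sqrt s\,r.$$

Hence $|\gamma^0-Vb|_1\le\frac73|J\gamma^0|_1+|\gamma^0-b|_1\le7\sqrt s\,r$. With (12) and (15), this proves (b).

For $\eta$ as in (c),

$$|V\eta|_1\le|\eta|_1\le\sqrt{s/d}\,|\eta|_a\le15\sqrt s\,\|\eta\|\le30\sqrt s\,\|V\eta\|.$$

So Condition B′ gives (c), and Lemma A.4 yields (4). For the stated choice of $h$, we have $\operatorname{tr}e^{-2h\Omega_{SS}}\le k+(s-k)k/(es)\le2k$, which proves the last assertion. $\square$
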